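# The Exact Cycle Counting Power of Graph Neural Networks with Node Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Marking a few nodes with identifiers before message passing is a standard way to strengthen a Graph Neural Network (GNN). Huang, Peng, Ma and Zhang proved that I²-GNNs, which mark two adjacent nodes, count cycles of length at most 6 at node level. Later models on node pairs reached length 7, the limit of the 3-WL test. We show that the hidden states of I²-GNNs contain more. The unmodified model counts cycles exactly up to length 6 at node level, but exactly up to length 9 at graph level. Pooling the same states along a different index raises the node-level limit to 9 as well. The resulting model counts the same cycle lengths as the 4-WL test and runs in linear time on graphs of bounded degree.

We then settle the question for any number $k$ of identifiers placed in an ego-network. The longest cycle countable at node level has length $\lceil 11k/3\rceil$ with pooling at the root. With the alternative pooling it has length $\lceil 11(k+1)/3\rceil-1$, except that the value is 9 for $k=2$. These formulas follow from a sharp bound on feedback vertex sets.

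## 1 Introduction

GNNs are a common tool for learning on molecules and other relational data. Most of them are Message Passing Neural Networks (MPNNs), which are no stronger than the Weisfeiler-Leman (WL) test (Xu et al., 2019; Morris et al., 2019) and cannot count triangles (Chen et al., 2020). Because rings matter in chemistry, the length of the cycles that a model can count has become a standard measure for stronger architectures.

Huang et al. (2023) applied this measure to models with node identifiers. They showed that one identifier, placed on the root of each subgraph, gives node-level counts exactly up to length 4. Their main theorem states that I²-GNNs, which also mark a neighbor of the root, reach length at least 6. Zhou et al. (2023) and Zhang et al. (2024) then reached length 7 with sparse variants of the 3-WL test, and 3-WL itself stops there (Fürer, 2017; Arvind et al., 2020). For $k$ identifiers and an MPNN backbone, the general theorem of Yan et al. (2024) guarantees length $k+2$.

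Zhang et al. (2024) also gave a criterion for graph-level counting with $k$ unrestricted identifiers: every homomorphic image of the pattern must become a forest after deleting at most $k$ nodes. The criterion can be checked for one short cycle at a time. It leaves an extremal problem for general $k$, and it does not cover identifiers that must be adjacent.

**Main contributions.** We determine the exact limits, which are collected in Table 1.

- For the original I²-GNN, the limit is 6 at node level and **9 at graph level**.
- With a *context readout*, and no change to the message passing, I²-GNNs count **all cycles of length at most 9 at node level**. No model bounded by 4-WL counts a longer cycle.
- For every number $k$ of identifiers we find the limit under both readouts. It grows as $11k/3$. The main new ingredient is the following sharp inequality: a connected graph other than $K_3$ and $K_5$ can be made acyclic by deleting at most $\frac{3}{11}\sum_v\lceil d(v)/2\rceil$ nodes.

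*Table 1: Longest cycle countable at node level. Every shorter cycle is countable and no longer cycle is.*

| Identifiers | 1 | 2, adjacent (I²) | 2 | 3 | 4 | any $k\ge3$ |
|---|---|---|---|---|---|---|
| Root readout | 4 | 6 | 8 | 11 | 15 | $\lceil 11k/3\rceil$ |
| Context readout | 7 | **9** | 9 | 14 | 18 | $\lceil 11(k+1)/3\rceil-1$ |

The first column follows from Huang et al. (2023) and Zhang et al. (2024). The positive half of the entry 6 is the main theorem of Huang et al.

## 2 Preliminaries

Graphs are finite, simple and undirected. We write $N(v)$ for the neighborhood of $v$, $d(v)$ for its degree, and $C_L$ for the cycle of length $L\ge3$. An $\ell$-path has $\ell$ edges.

A *pattern* $S$ is a connected graph with at least one edge and a distinguished root. Let $C(S,G)$ be the number of subgraphs of $G$, not necessarily induced, that are isomorphic to $S$. Let $C(S,v,G)$ be the number of such subgraphs with $v$ in the position of the root. Thus $C(C_L,v,G)$ is the number of $L$-cycles through $v$. We use the notions of counting from Huang et al. (2023).

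**Definition 2.1 (Graph-level counting).** A class of models counts $S$ at graph level if, whenever $C(S,G)\ne C(S,H)$, some model in the class has different outputs on $G$ and $H$.

**Definition 2.2 (Node-level counting).** A class of models counts $S$ at node level if, whenever $C(S,v,G)\ne C(S,w,H)$, some model in the class has different outputs on $(v,G)$ and $(w,H)$.

A *quotient* of $S$ is obtained by partitioning $V(S)$ into independent sets, contracting each set to one node, and merging parallel edges. It is rooted at the image of the root. The quotients of $C_L$ are the graphs traced by closed walks of length $L$.

A *feedback vertex set* of a graph $F$ is a set of nodes whose deletion leaves a forest. Let $\tau(F)$ be the least size of such a set, and put
$$\omega(F)=\sum_{a\in V(F)}\lceil d(a)/2\rceil .$$
The degree of a contracted set is at most the sum of the degrees of its members. Hence
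$$\omega(F)\le\omega(S)\quad\text{for every quotient }F\text{ of }S,\qquad\text{and}\qquad \omega(C_L)=L. \tag{1}$$

## 3 Counting power of I²-GNNs

### 3.1 Message passing with identifiers

All models in this paper share one encoder. Fix a radius $K\ge1$. For a tuple of nodes $\mathbf u=(u_1,\dots,u_k)$, with repetitions allowed, let $V_{\mathbf u}$ be the set of nodes within distance $K$ of $u_1$. We also allow $K=\infty$, which means $V_{\mathbf u}=V(G)$. The tuple is *local* if all its entries lie in $V_{\mathbf u}$.

For a local tuple, an MPNN runs on the subgraph induced by $V_{\mathbf u}$. The initial state $h^{(0)}_{\mathbf u,x}$ consists of the attributes of $x$ and the identifiers $\mathbb 1_{x=u_1},\dots,\mathbb 1_{x=u_k}$. The update is
$$h^{(t+1)}_{\mathbf u,x}=U_t\Big(h^{(t)}_{\mathbf u,x},\sum_{y\in N(x)\cap V_{\mathbf u}}M_t\big(h^{(t)}_{\mathbf u,x},h^{(t)}_{\mathbf u,y},e_{x,y}\big)\Big), \tag{2}$$
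where $e_{x,y}$ denotes edge attributes. Write $h_{\mathbf u,x}$ for the final state. The marked subgraph is summarized by
$$h_{\mathbf u}=R_{\rm sub}\big(\{h_{\mathbf u,x}\mid x\in V_{\mathbf u}\}\big). \tag{3}$$
Arguments of readout functions are always multisets. Given a family $\mathcal T$ of local tuples, the **root readout** is
$$h_v=R_{\rm node}\big(\{h_{\mathbf u}\mid \mathbf u\in\mathcal T,\ u_1=v\}\big). \tag{4}$$
The **I²-GNN** of Huang et al. (2023) takes $\mathcal T$ to be the ordered pairs of adjacent nodes. It uses (4) and sets $h_G=R_{\rm graph}(\{h_v\mid v\in V(G)\})$.

A class of models includes all radii, depths, widths and choices of functions. Our negative results hold for arbitrary functions, on graphs without attributes. In our positive results, one fixed model outputs the exact count on every graph, using only sums and polynomials.

### 3.2 Exact limits of the original model

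Huang et al. present length 6 as a lower bound. It is the true limit of their readout.

**Theorem 3.1.** *I²-GNNs count $L$-cycles at node level if and only if $L\le6$.*

The obstruction at length 7 is a 4-cycle through the root with a triangle attached at the opposite node. A closed walk of length 7 traces this graph, and neither identifier can be placed on the triangle.

At graph level the marked edge may lie anywhere on the walk, and this adds three to the limit.

**Theorem 3.2.** *I²-GNNs count $L$-cycles at graph level if and only if $L\le9$.*

The reason is that every graph traced by a closed walk of length at most 9 has an edge whose endpoints meet all cycles (Lemma B.2). Both theorems are proved in Appendix D.

## 4 Context readout and more identifiers

The gap between Theorems 3.1 and 3.2 comes from the pooling. In (4), a node $v$ uses only subgraphs in which it carries an identifier, although the encoder also computes a state for $v$ in subgraphs marked elsewhere. The **context readout** collects those states:
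$$h_v=R_{\rm node}\big(\{(h_{\mathbf u,v},h_{\mathbf u})\mid \mathbf u\in\mathcal T,\ v\in V_{\mathbf u}\}\big). \tag{5}$$
Pooling of this kind appears in the context encoding of Zhao et al. (2022) and in the models of Papp and Wattenhofer (2022) and Qian et al. (2022). Our contribution is its exact effect on counting.

**Theorem 4.1.** *I²-GNNs with the context readout count $L$-cycles at node level if and only if $L\le9$. Radius $\lfloor L/2\rfloor$ and $L$ layers suffice.*

Equation (5) reads each stored state once. With $N$ nodes, maximum degree $d$ and ego-networks of at most $s$ nodes, the model therefore keeps the $O(Nsd)$ space and $O(Nsd^2)$ time of an I²-GNN of the same radius. The radius 3 used by Huang et al. for 6-cycles also gives 7-cycles, and radius 4 gives 8-cycles and 9-cycles.

**Remark 4.1 (Comparison with 4-WL).** Neuen (2024, Theorem 1.3) proved that $(t+1)$-WL, that is, the $t$-dimensional folklore test, counts $S$ at graph level exactly when all quotients of $S$ have treewidth at most $t$. For $L\le9$, every quotient of $C_L$ has $\tau\le2$ by Lemma B.2, and hence treewidth at most 3. For $L\ge10$, some subdivision of $K_5$ is a quotient, and it has treewidth 4. So 4-WL counts exactly the cycle lengths in Theorem 4.1.

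To go further we add identifiers. A **$k$-identifier GNN** takes $\mathcal T$ to be the family of all local $k$-tuples. A layer costs $O(Ns^kd)$, which is linear in $N$ for fixed $k$, $d$ and finite $K$. For graph-level tasks we also consider the **flat readout** $h_G=R_{\rm graph}(\{h_{\mathbf u}\mid\mathbf u\in\mathcal T\})$. Define
$$\Lambda(k)=\begin{cases}9,&k=2,\\ \lceil 11(k+1)/3\rceil-1,&k\ne2.\end{cases}$$

**Theorem 4.2.** *For every $k\ge1$, $k$-identifier GNNs count $L$-cycles*

1. *at node level with the root readout if and only if $L\le\lceil 11k/3\rceil$;*
2. *at node level with the context readout if and only if $L\le\Lambda(k)$;*
3. *at graph level with the flat readout if and only if $L\le\Lambda(k)$.*

The ratio $11/3$ comes from $K_5$. A walk takes ten steps to trace a copy of $K_5$ and one more to reach the next copy, and each copy needs three identifiers to break its cycles. The next theorem shows that no other graph forces identifiers at a higher rate.

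**Theorem 4.3.** *Every connected graph $F$ other than $K_3$ and $K_5$ satisfies*
$$\tau(F)\le\tfrac3{11}\,\omega(F).$$
*In particular, if $F$ is also Eulerian, then $\tau(F)\le\frac3{11}|E(F)|$.*

Equality holds for $q\ge3$ disjoint copies of $K_5$ joined by a $q$-cycle through one node of each copy.

Since Theorem 4.3 depends only on degrees, it also applies to other substructures.

**Theorem 4.4.** *A pattern $S$ is counted at node level by $k$-identifier GNNs with the root readout if $\omega(S)\le\lceil11k/3\rceil$, and with the context readout if $\omega(S)\le\Lambda(k)$. I²-GNNs with the context readout count $\ell$-paths at node level for all $\ell\le7$.*

An $\ell$-path has $\omega=\ell+1$. The earlier guarantee for I²-GNNs was $\ell\le4$.

## 5 Related Works

**Subgraph GNNs.** Models with several marked nodes were studied by Papp and Wattenhofer (2022), Qian et al. (2022), Huang et al. (2023) and Yan et al. (2024). The closest work is Zhang et al. (2024). They characterize Subgraph $k$-GNNs by homomorphism counts from graphs with $\tau\le k$, and give rooted versions for $k=1$. Our Lemmas A.3 and C.3 adapt this connection to ego-networks, adjacent identifiers and the two node readouts. The numerical limits then come from the new combinatorial results, Lemma B.2 and Theorem 4.3.

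**Other GNNs that count cycles.** The distance-restricted models of Zhou et al. (2023) and the Local 2-GNN analyzed by Zhang et al. (2024) count cycles up to length 7 and no further. They store states only for node pairs, so they can be cheaper than I²-GNNs. The $r$-loopy networks of Paolino et al. (2024) count cycles up to length $r+2$ by aggregating over explicitly listed paths that close into such cycles. The models considered here list only the marked tuples.

**Homomorphism counts.** Expanding subgraph counts into homomorphism counts is classical (Lovász, 2012; Curticapean et al., 2017). Our counterexamples use the construction of Cai et al. (1992) in the form given by Roberson (2022). We pass from homomorphism counts to subgraph counts with the product argument of Seppelt (2023), as Neuen (2024) does for the WL test.

**Feedback vertex sets.** The degree bound of Alon et al. (1987) gives $\tau\le\omega/3$. Bounds in terms of the numbers of nodes and edges appear in Alon et al. (2001) and Shi and Xu (2017). We obtain the optimal constant $3/11$ by combining the degree bound with a theorem of Kronk and Mitchem (1975) and with reductions for triangles and 5-cliques.

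## 6 Conclusion

The message passing of I²-GNNs supports exact node-level counts of all cycles up to length 9, which matches 4-WL. The earlier limit of 6 is caused by pooling at the root. With $k$ identifiers, the limits under both readouts grow as $11k/3$ and are given exactly by Theorem 4.2.

These results concern expressive power, and we have not tested whether training finds the counting functions. The negative results apply to the readouts defined above. They do not cover models that exchange messages between subgraphs, or that pool over three or more identifiers one at a time.

## Appendix A. Counting through homomorphisms

For a graph $F$ with root $r$, let $\hom(F,G,v)$ be the number of homomorphisms $F\to G$ that send $r$ to $v$. Let $\operatorname{inj}(F,G,v)$ count the injective ones. The first two lemmas are standard. Both also hold without roots, with the same proofs.

**Lemma A.1.** *For every pattern $S$,*
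$$C(S,v,G)=\sum_F c_F\hom(F,G,v),$$
*where $F$ ranges over the rooted quotients of $S$ up to isomorphism, and every $c_F$ is a nonzero constant.*

*Proof.* Möbius inversion on the partition lattice gives
$$\operatorname{inj}(S,G,v)=\sum_\pi\Big(\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\Big)\hom(S/\pi,G,v).$$
Only partitions into independent sets contribute, since $G$ has no loops. The coefficient of $\pi$ has sign $(-1)^{|V(S)|-|\pi|}$, so isomorphic quotients do not cancel. Divide by the number of automorphisms of $S$ that fix the root. ∎

**Lemma A.2.** *For pairwise non-isomorphic rooted graphs $F$, the functions $\hom(F,\cdot,\cdot)$ are linearly independent.*

*Proof.* In a nontrivial combination, substitute $\hom(F,\cdot,\cdot)=\sum_\pi\operatorname{inj}(F/\pi,\cdot,\cdot)$. Among the graphs with nonzero coefficient, one with the most nodes keeps its coefficient. So the resulting combination of injective counts is nontrivial. Evaluate it on a rooted graph that minimizes $|V|+|E|$ among those with nonzero coefficient in this new combination. Exactly one term is nonzero. ∎

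Call $\mathbf a=(a_1,\dots,a_k)\in V(F)^k$ *decycling* if deleting its entries from $F$ leaves a forest. Repetitions are allowed, so such a tuple exists exactly when $\tau(F)\le k$.

**Lemma A.3.** *Suppose that a decycling $k$-tuple has been chosen in every rooted quotient $(F,r)$ of $S$. With radius $\operatorname{diam}(S)$ and $|V(S)|$ layers, the following hold.*

1. *A $k$-identifier GNN outputs $C(S,v,G)$ with the context readout, and $C(S,G)$ with the flat readout.*
2. *If always $a_1=r$, then one outputs $C(S,v,G)$ with the root readout.*
3. *If $k=2$ and $a_1a_2$ is always an edge, then parts 1 and 2 hold with $\mathcal T$ restricted to adjacent pairs. In this case an unmodified I²-GNN outputs $C(S,G)$ at graph level.*

*Proof.* By Lemma A.1 it suffices to compute the homomorphism counts of each quotient $F$ in separate channels. Let $A$ be the set of entries of its tuple $\mathbf a$.

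A homomorphism $\varphi:F\to G$ determines the tuple $\mathbf u=\varphi(\mathbf a)$. Since $\operatorname{diam}F\le\operatorname{diam}S$, the image of $\varphi$ lies in $V_{\mathbf u}$. In particular $\mathbf u$ is local, and in part 3 it is an adjacent pair. We count the homomorphisms for each $\mathbf u\in\mathcal T$ separately.

The first layer computes $\alpha_i(x)=\mathbb 1_{x\in N(u_i)}$ by summing the $i$-th identifier over the neighbors of $x$. Computed channels are kept in all later layers. Root each tree of $F-A$, choosing $r$ as the root of its tree if $r\notin A$. From the leaves upward, compute
$$q_b(x)=\prod_{i:\ a_i\in N_F(b)}\alpha_i(x)\ \cdot\prod_{b'\text{ child of }b}\ \sum_{y\in N(x)\cap V_{\mathbf u}}q_{b'}(y).$$
Each level takes one layer of the form (2). By induction, $q_b(x)$ counts the homomorphisms of the subtree at $b$ that send $b$ to $x$ and respect all edges to $A$.

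For a tree $D$ with root $b$, put $Q_D=\sum_{x\in V_{\mathbf u}}q_b(x)$. The constraints inside $A$ are tested by
$$\gamma=\prod_{a_i=a_j}\Big(\sum_x\mathbb 1_{x=u_i}\mathbb 1_{x=u_j}\Big)\prod_{a_ia_j\in E(F)}\Big(\sum_x\mathbb 1_{x=u_i}\,\alpha_j(x)\Big).$$
Let $h_{\mathbf u}$ store all these sums over $x$. The number of homomorphisms with $\varphi(\mathbf a)=\mathbf u$ is
$$g(\mathbf u)=\gamma\prod_DQ_D,$$
which is a polynomial in $h_{\mathbf u}$. The number that also satisfy $\varphi(r)=v$ is
$$g(\mathbf u,v)=\begin{cases}\mathbb 1_{v=u_i}\,g(\mathbf u),&r=a_i,\\ \gamma\,q_r(v)\prod_{D\not\ni r}Q_D,&r\notin A,\end{cases}$$
which is a polynomial in $(h_{\mathbf u,v},h_{\mathbf u})$.

Summing $g(\mathbf u,v)$ in (5) gives $\hom(F,G,v)$. If $a_1=r$, summing $g(\mathbf u)$ in (4) gives the same number. Finally, $\hom(F,G)=\sum_{\mathbf u}g(\mathbf u)$. The flat readout forms this sum directly. An I²-GNN forms it by summing over $u_2$ in $R_{\rm node}$ and over $u_1$ in $R_{\rm graph}$. ∎

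## Appendix B. Feedback vertex sets of quotients

### B.1 Two adjacent nodes

**Lemma B.1.** *If $(F,r)$ is a quotient of $C_L$ with $L\le6$, then $r$ has a neighbor $b$ such that $F-\{r,b\}$ is a forest.*

*Proof.* The graph $F-r$ has at most four edges and hence at most one cycle. If it has none, any neighbor works. Otherwise let $C$ be that cycle.

Deleting the root from $C_L$ leaves a path on at most five nodes. The preimage of $V(C)$ spans at least three edges of this path. It therefore has at least four nodes and contains an end of the path. The image of this end is a neighbor of $r$ on $C$. ∎

**Lemma B.2.** *If $F$ is a quotient of $C_L$ with $L\le9$, then $F$ has an edge $ab$ such that $F-\{a,b\}$ is a forest.*

*Proof.* The claim is clear if $\tau(F)\le1$, so assume $\tau(F)\ge2$. Let $M$ be the multigraph formed by the images of the $L$ edges of $C_L$. Its underlying simple graph is $F$, and all its degrees are even. Call a node *major* if it has degree at least 3 in $F$. A major node has degree at least 4 in $M$.

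We first show that two major nodes are adjacent. Suppose not. Then there are at most two major nodes, since three would need twelve edges. As $F$ is connected and is not a cycle, each cycle of $F$ contains a major node. Since $\tau(F)\ge2$, there are exactly two major nodes $a$ and $b$. For the same reason there is a cycle $C_a$ through $a$ that avoids $b$, and a cycle $C_b$ through $b$ that avoids $a$.

At least eight edges of $M$ meet $\{a,b\}$, so $F-\{a,b\}$ has at most one edge. The paths $C_a-a$ and $C_b-b$ must both equal this edge, say $xy$. Then $x$ is adjacent to $a$, $b$ and $y$, so it is a third major node. This is a contradiction.

Now let $a,b$ be adjacent major nodes, and let $m$ be the multiplicity of $ab$ in $M$. If at least seven edges of $M$ meet $\{a,b\}$, at most two remain and we are done. This happens when $m=1$, because $4+4-1=7$. It also happens when $m\ge3$, because $a$ and $b$ each have at least two further neighbors.

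In the remaining case $m=2$ and exactly six edges meet $\{a,b\}$. So each of $a,b$ has exactly two further edges, and they lead to distinct nodes. At most three edges avoid $\{a,b\}$, and we are done unless they form a triangle.

Remove this triangle and both copies of $ab$ from $M$. All degrees stay even, so $a$ and $b$ have the same two further neighbors $x,y$. By connectivity the triangle contains one of them, say $x$. Then $a$ and $x$ are major nodes joined by an edge of multiplicity one, and the case $m=1$ applies to $ax$. ∎

### B.2 Proof of Theorem 4.3

We use the following theorem of Kronk and Mitchem (1975). *If a connected graph of maximum degree $\Delta$ is neither a cycle nor a complete graph of odd order, then its nodes can be partitioned into $\lceil\Delta/2\rceil$ sets that induce forests.*

Cycles and single nodes can also be covered by two induced forests. Hence every graph on $n$ nodes with maximum degree at most 4 and no $K_5$ subgraph satisfies
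$$\tau\le n/2. \tag{6}$$

**Lemma B.3.** *Put $f(d)=d+8$ for $d\le4$ and $f(d)=d+12$ for $d\ge5$. Every graph $F$ with no $K_5$ subgraph satisfies $22\,\tau(F)\le\sum_a f(d(a))$.*

*Proof.* Deleting a node of degree $d\ge5$ lowers the right side by at least $f(d)+d\ge22$, and lowers $\tau$ by at most one. By induction we may assume that all degrees are at most 4.

As in the bound of Alon et al. (1987), order the nodes uniformly at random and delete each node with at least two earlier neighbors. The last node of every cycle is deleted. Taking expectations gives $\tau(F)\le\sum_a p(d(a))$, where $p(d)=\max\{0,\frac{d-1}{d+1}\}$.

Ten times this inequality plus twelve times (6) gives
$$22\,\tau(F)\le\sum_a\big(6+10\,p(d(a))\big).$$
For $d=0,1,2,3,4$ the summand is $6,\,6,\,\frac{28}3,\,11,\,12$. Each value is at most $d+8$. ∎

*Proof of Theorem 4.3.* Call $K_3$ and $K_5$ *exceptional*. Their values of $(\tau,\omega)$ are $(1,3)$ and $(3,10)$, so an exceptional graph $D$ satisfies
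$$11\tau(D)\le3(\omega(D)+1). \tag{7}$$

We use induction on the number of nodes of $F$. For a set or subgraph $X$, put $w(X)=\sum_{a\in X}\lceil d_F(a)/2\rceil$, with degrees always measured in $F$. If $X$ is nonempty, every component $D$ of $F-X$ satisfies
$$11\tau(D)\le3w(D). \tag{8}$$
If $D$ is not exceptional, this follows from the induction hypothesis. If $D$ is exceptional, some node of $D$ has a neighbor in $X$, and its degree in $D$ is even. Then $w(D)\ge\omega(D)+1$, and (7) applies.

Say that a component $D$ has *surplus* $\sigma$ if $11\tau(D)\le3(w(D)-\sigma)$. By summing over components, it suffices to find a nonempty set $X$ and numbers $t,\sigma$ with
$$\tau(F)\le t+\tau(F-X)\qquad\text{and}\qquad 11t\le3(w(X)+\sigma),$$
where $\sigma=0$ or some component of $F-X$ has surplus $\sigma$. In each case below, we assume that no earlier case applies.

**Case 1: some node $x$ has degree at most 1.** Take $X=\{x\}$ and $t=0$.

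**Case 2: some node $x$ of degree 2 has non-adjacent neighbors $a,b$.** Let $F'$ be $F-x$ with the edge $ab$ added. Then $F'$ is connected, $\tau(F)\le\tau(F')$, and $\omega(F)=\omega(F')+1$. Apply the induction hypothesis or (7) to $F'$.

**Case 3: some triangle contains two nodes of degree 2.** Its third node $a$ has degree at least 3, since $F\ne K_3$. Deleting $a$ leaves the other two as an isolated edge. Let $X$ be the triangle and $t=1$. Then $w(X)\ge4$.

**Case 4: some node $x$ has degree 2.** Its neighbors $a,b$ are adjacent, and we may assume $d(a)\ge d(b)\ge3$. Since $x$ is a leaf of $F-a$, we can take $X=\{a,x\}$ and $t=1$. If $d(a)\ge5$, then $w(X)\ge4$ and we are done.

Otherwise $w(X)=3$, and we show that the component $D$ of $F-X$ containing $b$ has surplus 1. The node $b$ loses two edges, so $\omega(D)\le w(D)-1$. This suffices if $D$ is not exceptional. We have $D\ne K_5$, because $b$ has degree at most 2 in $D$. If $D=K_3$, then at least two of its nodes have degree at least 3 in $F$, as Case 3 does not apply. Hence $w(D)\ge5$, and $11\le3(w(D)-1)$.

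**Case 5: $F$ contains $K_5$.** Name its nodes so that $d(v_1)\ge\dots\ge d(v_5)\ge4$. Since $F$ is connected and $F\neq K_5$, we have $d(v_1)\ge5$. Take $t=3$.

Suppose first that $d(v_5)=4$. Let $X$ consist of $v_1,v_2,v_3$ and those of $v_4,v_5$ that have degree 4. The latter are leaves of $F-\{v_1,v_2,v_3\}$, so $\tau(F)\le3+\tau(F-X)$. If $d(v_4)=4$, then $w(X)\ge3+4\cdot2=11$. If $d(v_4)\ge5$, then $w(X)\ge3\cdot3+2=11$.

Suppose next that $d(v_5)\ge5$. Let $X=\{v_1,v_2,v_3\}$, so that $w(X)\ge9$. Let $D$ be the component of $F-X$ containing $v_4$ and $v_5$. Each of these two nodes loses three edges, so $\omega(D)\le w(D)-2$. Thus $D$ has surplus 2 if it is not exceptional. If it is exceptional, both nodes have even degree in $D$, and so $\omega(D)\le w(D)-4$. By (7), $D$ again has surplus 2.

**Case 6: $F$ has minimum degree at least 3 and no $K_5$ subgraph.** For all $d\ge3$ we have $f(d)\le6\lceil d/2\rceil$. Lemma B.3 gives $22\tau(F)\le6\omega(F)$.

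This completes the induction. For an Eulerian graph, $\omega(F)=|E(F)|$. ∎

**Corollary B.4.** *If $F$ is connected and has an edge, then $11\,\tau(F-r)\le3(\omega(F)-1)$ for every node $r$.*

*Proof.* With Theorem 4.3 in place of the induction hypothesis, the proof of (8) applies to every connected $F$, including $K_3$ and $K_5$. Sum (8) over the components of $F-r$, and use $w(\{r\})\ge1$. ∎

## Appendix C. Indistinguishable graphs

Let $F$ be a connected graph with at least one edge, and let $E(a)$ be the set of edges at $a$. For $c:V(F)\to\mathbb F_2$, define the Cai–Fürer–Immerman graph $X(c)$ as follows.

- Its nodes are the pairs $(a,s)$ with $a\in V(F)$, $s\in\mathbb F_2^{E(a)}$ and $\sum_e s(e)=c(a)$. Such a node lies *over* $a$.
- Nodes $(a,s)$ and $(b,s')$ are adjacent when $ab\in E(F)$ and $s(ab)=s'(ab)$.

Write $X_0$ for the graph with $c=0$, and $X_z$ for the graph in which $c$ is the indicator of a node $z$. If $P$ is a path from $y$ to $z$ in $F$, flipping all coordinates indexed by edges of $P$ is an isomorphism
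$$X_y\to X_z. \tag{9}$$
It keeps each node over the same node of $F$, and it fixes all nodes over $V(F)\setminus V(P)$.

The next lemma is due to Roberson (2022). We include the proof because we also need a rooted form.

**Lemma C.1.** *We have $\hom(F,X_0)>\hom(F,X_z)$. If $F$ has root $r\ne z$, then also $\hom(F,X_0,(r,0))>\hom(F,X_z,(r,0))$.*

*Proof.* Group the homomorphisms $F\to X(c)$ by their projection $\varphi:F\to F$. Those with projection $\varphi$ correspond to the solutions $s_a\in\mathbb F_2^{E(\varphi(a))}$, $a\in V(F)$, of the linear system
$$\sum_e s_a(e)=c(\varphi(a))\quad(a\in V(F)),\qquad s_a(\varphi(a)\varphi(b))=s_b(\varphi(a)\varphi(b))\quad(ab\in E(F)).$$
In the rooted case we require $\varphi(r)=r$ and add the equations $s_r=0$.

For $X_0$ the system is homogeneous. For $X_z$ only its right side changes, so the number of solutions cannot increase. When $\varphi$ is the identity, the system for $X_z$ has no solution, because adding all parity equations gives $0=1$. ∎

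For any graph $Z$, let $Y_0=X_0\times Z$ and $Y_z=X_z\times Z$. In this product, two pairs are adjacent when they are adjacent in both coordinates. Homomorphism counts into a product multiply, with or without roots. A node $((a,s),\zeta)$ is again said to lie over $a$. For $r\ne z$, the graphs $Y_0$ and $Y_z$ have the same nodes over $r$.

**Lemma C.2.** *Suppose that $F-r$ is connected, $z\ne r$, and $\mathbf a\in V(F)^k$ is not decycling. There is a bijection $\mathbf u\mapsto\mathbf u'$ from the tuples over $\mathbf a$ in $Y_0$ to those in $Y_z$ such that, for every encoder (2)–(3):*

1. *entries over $r$ are unchanged, and locality and adjacency between entries are preserved in both directions;*
2. *if $\mathbf u$ is local, then $h_{\mathbf u}=h_{\mathbf u'}$;*
3. *if $\mathbf u$ is local and $v$ lies over $r$, then $v\in V_{\mathbf u}$ exactly when $v\in V_{\mathbf u'}$, and in that case $h_{\mathbf u,v}=h_{\mathbf u',v}$.*

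*Proof.* Choose a cycle $C$ of $F$ that avoids the entries of $\mathbf a$, and a node $y\ne r$ on $C$. A path from $y$ to $z$ in $F-r$ gives, by (9), an isomorphism $Y_y\to Y_z$ that fixes all nodes over $r$. It therefore suffices to compare $Y_0$ with $Y_y$. These two graphs have the same tuples over $\mathbf a$, and we match each tuple with itself.

In both graphs, give the node $((b,s),\zeta)$ the color
$$\big(b,\ s|_{E(b)\setminus E(C)},\ \zeta\big).$$
The same colors occur in both graphs. In each graph, a color class over $b\notin V(C)$ is a single node. A class over $b\in V(C)$ has two nodes, which differ on both edges of $C$ at $b$.

Consider a node of color $(b,\rho,\zeta)$, and count its neighbors of color $(b',\rho',\zeta')$. The count is zero unless $bb'\in E(F)$ and $\zeta\zeta'\in E(Z)$. When both hold, there are two possibilities.

- If $bb'\in E(C)$, the count is one.
- Otherwise, the count is the size of the second class if $\rho(bb')=\rho'(bb')$, and zero if not.

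So the count depends only on the two colors, and it is the same in both graphs.

Each $u_i$ forms a color class by itself. By induction on the radius, every ball around $u_1$ is a union of color classes, with the same colors in both graphs. This proves part 1 and the first claim in part 3.

The initial states depend only on the color. By induction on the layers in (2), so do all later states, through the same function in both graphs. Corresponding classes have equal sizes, which gives part 2. A node over $r$ has the same color in both graphs, which completes part 3. ∎

**Lemma C.3.** *Let $(F,r)$ be a rooted quotient of $C_L$ such that $F-r$ is connected.*

1. *If $\tau(F)>k$, then $k$-identifier GNNs count $L$-cycles neither at node level with the context readout nor at graph level with the flat readout. For $k=2$, this also holds when $\mathcal T$ consists of the adjacent pairs.*
2. *If $\tau(F-r)\ge k$, then $k$-identifier GNNs with the root readout do not count $L$-cycles at node level.*
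3. *If $F-\{r,b\}$ contains a cycle for every neighbor $b$ of $r$, then I²-GNNs do not count $L$-cycles at node level.*
4. *If $F$ is 2-connected and $\tau(F)>2$, then I²-GNNs do not count $L$-cycles at graph level.*

*Proof.* Fix $z\ne r$. Take any graph $Z$ with a node $\zeta$, and put $v=((r,0),\zeta)$.

We check that no tuple entering $h_v$ lies over a decycling tuple. In part 1, no $k$-tuple is decycling. In part 2, the relevant tuples lie over tuples that start with $r$, and the other $k-1$ entries cannot meet all cycles of $F-r$. In part 3, they lie over pairs $(r,b)$ with $b\in N_F(r)$. By Lemma C.2, every model of the class in question gives the same $h_v$ in $Y_0$ and $Y_z$.

Suppose the class counted $L$-cycles at node level. Then Lemma A.1 would give
$$\sum_{F'}c_{F'}\Big(\hom(F',X_0,(r,0))-\hom(F',X_z,(r,0))\Big)\hom(F',Z,\zeta)=0 \tag{10}$$
for all $(Z,\zeta)$, where $F'$ ranges over the rooted quotients of $C_L$. By Lemma A.2, every coefficient in (10) vanishes. For $F'=F$, this contradicts Lemma C.1 and $c_F\ne0$.

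For the flat readout in part 1, Lemma C.2 shows that $Y_0$ and $Y_z$ have the same multiset $\{h_{\mathbf u}\mid \mathbf u\in\mathcal T\}$. The unrooted form of (10) gives the same contradiction.

In part 4, every node $r'$ of $F$ can play the role of $r$. Choose $z'\ne r'$. By Lemma C.2, the multisets of representations of nodes over $r'$ agree in $Y_0$ and $Y_{z'}$. By (9), they also agree in $Y_{z'}$ and $Y_z$. Taking the union over all $r'$ shows that $h_{Y_0}=h_{Y_z}$. The unrooted form of (10) again gives a contradiction. ∎

## Appendix D. Proofs of the counting theorems

Every connected graph with an edge has a node $r$ whose deletion leaves it connected, for example a leaf of a spanning tree. By rotating $C_L$, any node of a quotient of $C_L$ can be made its root. So parts 1 and 4 of Lemma C.3 can be applied without specifying a root.

For $L\ge10$, let $J_L$ be $K_5$ with one edge subdivided $L-10$ times. It is Eulerian with $L$ edges, so it is a quotient of $C_L$. It is 2-connected, and $\tau(J_L)=3$.

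### D.1 Proof of Theorem 3.1

For $L\le6$, combine Lemma B.1 with parts 2 and 3 of Lemma A.3. This recovers the theorem of Huang et al. (2023).

For $L\ge7$, take a cycle of length $L-3\ge4$ through $r$, and attach a triangle at a node at distance two from $r$. The resulting graph $F$ is Eulerian with $L$ edges, and $F-r$ is connected. The triangle avoids $r$ and its neighbors, so Lemma C.3(3) applies. ∎

### D.2 Proof of Theorems 3.2 and 4.1

For $L\le9$, both positive statements follow from Lemma B.2 and parts 1 and 3 of Lemma A.3, since $\operatorname{diam}(C_L)=\lfloor L/2\rfloor$.

For $L\ge10$, apply Lemma C.3 to $J_L$. Part 4 gives Theorem 3.2, and part 1 gives Theorem 4.1. ∎

### D.3 Proof of Theorem 4.4

Let $(F,r)$ be a quotient of $S$.

If $\omega(S)\le\lceil11k/3\rceil$, then (1) and Corollary B.4 give
$$11\,\tau(F-r)\le3\big(\lceil11k/3\rceil-1\big)<11k .$$
So $F$ has a decycling $k$-tuple that starts with $r$, and Lemma A.3(2) applies.

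If $\omega(S)\le\Lambda(k)$, then $3\omega(F)<11(k+1)$. Theorem 4.3 gives $\tau(F)\le k$ unless $F$ is $K_3$ or $K_5$. For $K_3$ we have $\tau=1\le k$. For $K_5$ we have $\Lambda(k)\ge\omega(K_5)=10$, which forces $k\ge3=\tau(K_5)$. So Lemma A.3(1) applies.

Finally, let $F$ be a quotient of an $\ell$-path with $\ell\le7$. Add a new node adjacent to the images of the two ends. The result is a quotient of $C_{\ell+2}$, and Lemma B.2 gives an edge whose endpoints meet all its cycles. If this edge avoids the new node, it is a decycling edge of $F$. Otherwise $\tau(F)\le1$, and $F$ again has a decycling edge. Apply Lemma A.3(3). ∎

### D.4 Proof of Theorem 4.2

Since $\omega(C_L)=L$, Section D.3 provides the decycling tuples needed for all three positive statements, and Lemma A.3 applies.

For the negative statements, we describe walks as words whose letters are nodes. A closed Euler tour of $K_5$, with its first node repeated at the end, is a word of 11 letters. The same construction for $K_3$ gives a word of 4 letters.

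Write a positive integer $j$ as $3q+t$ with $t\in\{0,1,2\}$. Let $W_j$ be the concatenation of $q$ words of the first kind and $t$ words of the second, on pairwise disjoint sets of letters. Its length is
$$11q+4t=\lceil11j/3\rceil .$$
The graph it traces contains $q$ copies of $K_5$ and $t$ triangles, all disjoint. Every graph containing it therefore has $\tau\ge j$.

**Root readout.** Let $L>\lceil11k/3\rceil$. Append distinct new letters to $W_k$ until its length is $L$, and call the last letter $r$. Read cyclically, this word traces a quotient $F$ of $C_L$. The letter $r$ occurs only once, so $F-r$ is traced by the first $L-1$ letters. Hence $F-r$ is connected and $\tau(F-r)\ge k$. Apply Lemma C.3(2).

**Context and flat readouts.** Let $L>\Lambda(k)$. If $k=2$, apply Lemma C.3(1) to $J_L$.

If $k\ne2$, then $L\ge\lceil11(k+1)/3\rceil$. The word $W_{k+1}$ has at least two blocks, so its first and last letters differ. Append distinct new letters, if necessary, until its length is $L$. Read cyclically, the word traces a quotient $F$ of $C_L$ with $\tau(F)\ge k+1$. Apply Lemma C.3(1). ∎
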